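# Learning Prediction Intervals for Regression: Optimal Width Without Tail or Density Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a prediction interval of smallest expected width, subject to coverage $1-\alpha$, relative to a VC-subgraph class of dimension $d$. The joint coverage-width guarantee of Chen, Huang, Lam, Qian and Zhang (2021) requires a sub-Gaussian envelope, a lower bound on the conditional density, and a sample size of order at least $d/\alpha^2$. We prove a guarantee that holds for every distribution once the sample size is of order $d/\alpha$. With probability $1-\eta$, the learned interval attains the target coverage, and its excess width is at most a constant times $\sqrt{(d+\log(1/\eta))/(n\alpha)}$ times the optimal width at coverage $1-\alpha/2$. A lower bound matches this rate in all four parameters. We also obtain an oracle inequality with no width-estimation term. The output is an ordinary interval function when the feature distribution has no atoms. Otherwise it is randomized, which cannot be avoided in general.

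## 1 Introduction

A prediction interval (PI) is useful when it contains the outcome often and is short. One way to pursue both goals is to fix a class $\mathcal H$ of endpoint functions and minimize the expected width among the intervals that miss with probability at most $\alpha$. Call the optimal value $R(\alpha)$. The statistical question is how closely $R(\alpha)$ can be approached from $n$ observations while meeting the coverage constraint with confidence $1-\eta$.

Chen et al. (2021, Theorem 4.3) address this question for a VC-subgraph class of dimension $d$ that is closed under adding constants. Up to universal constants, their bound on the excess width of the empirical optimizer is

$$
\frac1{\alpha\gamma_{\alpha/6}}\sqrt{\frac{d\log(en/d)+\log(8/\eta)}n}+\|H\|_{\psi_2}\sqrt{\frac{d\log(4/\eta)}n}. \tag{1.1}
$$

Here $\gamma_{\alpha/6}$ is a lower-bound parameter for the conditional density, and $\|H\|_{\psi_2}$ is the sub-Gaussian norm of the centered envelope of $\mathcal H$. Both are restrictive. The envelope is infinite already for unconstrained linear functions, and the density condition excludes discrete outcomes. We show that neither is needed.

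**A Joint Guarantee for Every Distribution.** With $K=d+\log(9/\eta)$ and $n\ge CK/\alpha$, we replace (1.1) by

$$
C\,R(\alpha/2)\sqrt{\frac K{n\alpha}},
$$

where $C$ is universal. For a class closed under adding constants, $R(\alpha/2)$ is finite under every distribution. We prove that this bound is minimax optimal up to a constant. A second tuning of the same procedure gives width at most $R(\alpha-C\sqrt{K/n})$, with no further error term.

**Controlling Widths That Cannot Be Estimated.** Without an envelope, empirical widths need not approximate true widths, even after capping. We therefore use no uniform deviation bound for widths. Our procedure includes the query feature in an empirical program that chooses its own truncation scale, and aggregates solutions over random subsamples according to the rank of that scale. Its output lies outside the original class, and we show that this is necessary.

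## 2 Related Work

We discuss width guarantees first, followed by the techniques that we borrow.

**Learning Short Prediction Sets.** The closest results are those of Chen et al. (2021) and Bai et al. (2022). The latter treat general classes and efficiency losses, with an excess width of twice the uniform deviation of the empirical width. Le Bars and Humbert (2025, Theorem 1) bound the excess length of constant-width conformal intervals under a Hölder condition on residual quantiles. In minimum volume set estimation (Scott and Nowak, 2006; Gao et al., 2025), the volume of each candidate is known. To our knowledge, no earlier result controls the excess width over a general VC class of feature-dependent intervals without conditions on the widths or the distribution.

**Leave-One-Out Methods.** Mathiasen, Qian and Zhivotovskiy (2026) obtain the optimal agnostic classification rate by comparing errors inside and outside a random half of the sample. Hanneke and Shaeiri (2026) truncate bagged losses to make the remainder independent of the sample size. Aden-Ali et al. (2023) convert leave-one-out bounds into high-probability bounds with backward and forward martingales. Our coverage analysis adapts these three ideas, which concern bounded losses. The new part is the treatment of an unbounded width of unknown scale jointly with the constraint (Lemmas C.1–C.3).

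**Other Approaches.** Liang, Zhu and Barber (2024) use the query feature when selecting the most efficient conformal model, and obtain marginal coverage. For squared loss, Mourtada, Vaškevičius and Zhivotovskiy (2021) use truncated improper estimators to remove assumptions on the features. Convexifying a constrained problem by randomization goes back to Neyman and Pearson. Eliminating randomization for atomless distributions goes back to Dvoretzky, Wald and Wolfowitz (1951); see also Cotter, Gupta and Narasimhan (2019).

## 3 PI Learning as Constrained Optimization

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. from a distribution $\pi$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^p$. Let $\mathcal H$ be a nonempty class of real functions whose subgraphs have VC dimension at most $d$, with $d\ge1$. Put $\mathcal I=\{[L,U]:L,U\in\mathcal H,\ L\le U\}$.

**Definition 3.1.** A *randomized PI* assigns a closed interval $J(x,\xi)$ to each feature $x$ and seed $\xi\in[0,1]$. Its miscoverage and width are

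$$
m(J)=\mathbb P(Y\notin J(X,\xi)),\qquad w(J)=\mathbb E|J(X,\xi)|,
$$

where $\xi$ is uniform and independent of $(X,Y)\sim\pi$. It is an *ordinary PI* if it does not depend on $\xi$.

For a learned PI, $m$ and $w$ are evaluated with the data and the training randomness held fixed. The benchmark is

$$
R(a)=\inf\{w(I):I\in\mathcal I,\ m(I)\le a\},\qquad \inf\emptyset=\infty .
$$

We compete with the stronger benchmark $\bar R(a)\le R(a)$, in which the infimum runs over finite mixtures of members of $\mathcal I$. The function $\bar R$ is convex and nonincreasing, and $\bar R(1)=0$ because $[h,h]\in\mathcal I$. If $\mathcal H$ is closed under adding constants, then for any $h\in\mathcal H$, $R(a)$ is at most twice the $(1-a)$-quantile of $|Y-h(X)|$.

As is customary, we assume that the quantities and selections below are measurable.

## 4 Joint Coverage-Width Guarantees for Arbitrary Distributions

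Algorithm 1, described in Section 5, has one tuning parameter $\rho$. It returns a randomized PI $\hat J$ and an ordinary PI $\hat I$, and uses no knowledge of $\pi$. Throughout, $\alpha,\eta\in(0,1)$ and

$$
\ell=\log(9/\eta),\qquad K=d+\ell .
$$

**Theorem 4.1 (Distribution-free guarantee for VC-subgraph classes).** There is a universal constant $C$ such that the following hold for every $\pi$.

(a) If $n\ge CK/\alpha$ and $\rho=\sqrt{K/(n\alpha)}$, then with probability at least $1-\eta$,

$$
m(\hat J)\le\alpha\quad\text{and}\quad w(\hat J)\le\bar R(\alpha)+C\,\bar R(\alpha/2)\sqrt{\frac K{n\alpha}} .
$$

(b) If $C\sqrt{K/n}\le\alpha$ and $\rho=\sqrt{K/n}$, then with probability at least $1-\eta$,

$$
m(\hat J)\le\alpha\quad\text{and}\quad w(\hat J)\le\bar R\Big(\alpha-C\sqrt{K/n}\Big).
$$

If the distribution of $X$ has no atoms, both statements also hold for $\hat I$.

A comparison with (1.1) needs care, because the sensitivity bound that produces its factor $1/(\alpha\gamma_{\alpha/6})$ is degenerate as printed (see Appendix A). Before that step, the proof of Chen et al. establishes the width bound

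$$
R\left(\alpha-C\sqrt{\frac{d\log(en/d)+\log(8/\eta)}n}\right)+C\|H\|_{\psi_2}\sqrt{\frac{d\log(4/\eta)}n}.
$$

Part (b) deletes the second term, removes $\log(en/d)$ from the first, and replaces $R$ by $\bar R$. Thus any valid sensitivity bound $R(\alpha-s)\le R(\alpha)+\kappa s$ now gives excess width $C\kappa\sqrt{K/n}$, with no envelope. Part (a) needs no sensitivity bound and applies even where $R$ is discontinuous. It also reduces the required sample size from order $\alpha^{-2}$ to order $\alpha^{-1}$.

The rate in part (a) cannot be improved.

**Theorem 4.2 (Matching lower bound).** Let $d\ge2$, $\alpha<1/2$, $\eta<1/16$ and $n\ge(d+\log(1/\eta))/\alpha$. There is a class $\mathcal H$ of dimension at most $d$ with the following property. For every learning rule, even one returning arbitrary randomized measurable sets $J$, there is a distribution under which, with probability greater than $\eta$,

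$$
m(J)>\alpha\quad\text{or}\quad w(J)>R(\alpha)+\frac{R(\alpha/2)}{330}\sqrt{\frac{d+\log(1/\eta)}{n\alpha}} .
$$

The class is closed under adding constants and has centered envelope at most one. The feature is uniform on $[0,1]$, and each conditional density is positive and continuous inside an interval that supports it.

The hard instances therefore satisfy the assumptions of Chen et al. By convexity of $\bar R$, Theorem 4.2 also shows that the margin in part (b) has the optimal order in $n,d,\eta$ for fixed $\alpha$. We do not claim that its dependence on $\alpha$ is optimal.

**Regression Tree.** Trees with at most $S$ axis-parallel splits induce at most $4^S(p(N+1))^S(N+1)^{S+1}$ subgraph patterns on $N$ points, by counting shapes, splits and leaf values. Hence Theorem 4.1 applies with $d=O(S\log(2pS))$, with no bound on the leaf values.

**Neural Network.** For ReLU networks with $W$ parameters and $S$ layers, $d=O(WS\log W)$ (Bartlett et al., 2019). Theorem 4.1 requires no bound on the weights and no moment of $X$ or $Y$.

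## 5 Data-Driven Truncation and Aggregation

For $I\in\mathcal I$ and $b\in[0,\infty]$, let $I^b(x)$ equal $I(x)$ if $|I(x)|\le b$, and the midpoint of $I(x)$ otherwise. A *plan* is a finitely supported distribution $\mu$ on pairs $(I,b)$. Its miss and truncation probabilities are

$$
e_\mu(x,y)=\mu\{y\notin I(x)\},\qquad c_\mu(x)=\mu\{|I(x)|>b\}.
$$

We penalize widths through the increasing convex functions

$$
\psi_j(u)=\frac u{1-ju}\quad(0\le u<1/j),\qquad \psi_j(u)=\infty\quad(u\ge1/j).
$$

Given $N$ features whose outcomes are visible only on $T\subset[N]=\{1,\dots,N\}$, consider

$$
\begin{aligned}
\min_{\mu,\ v\ge0}\quad &v\\
\text{subject to}\quad&\sum_{i\in T}e_\mu(x_i,y_i)+\sum_{i\notin T}c_\mu(x_i)\le\frac{aN}2,\\
&\sum_{i\notin T}\mathbb E_\mu\,\psi_4\big(|I^b(x_i)|/v\big)\le\frac{\tau N}2 .
\end{aligned}\tag{5.1}
$$

Here $0/0=0$ and $u/0=\infty$ for $u>0$. The parameters are

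$$
k=\lfloor n/5\rfloor,\qquad t=\frac{C_1K}{\rho k},\qquad a=(1-6\rho)\alpha-t,\qquad \tau=(1+\rho)t,
$$

where $C_1$ is the universal constant defined in Appendix B.

Let $(\mu_T,v_T)$ be a solution, selected as a function of the multiset of labeled points and the multiset of unlabeled features. If (5.1) is infeasible, set $v_T=\infty$ and let $\mu_T$ be the point mass at $(\mathbb R,\infty)$. We write as though minima are attained. Solving to an arbitrary additive accuracy $\varepsilon$ instead adds at most $\varepsilon$ to the width bounds.

> **Algorithm 1: Rank-Weighted PI Aggregation**
>
> **Input:** Data $Z_1,\dots,Z_n$, the class $\mathcal H$, and $d,\alpha,\eta,\rho$.
>
> **Procedure:** For a list $z_1,\dots,z_{N-1}$ and a query $x$, Steps 1–3 define a finitely supported law $Q(z_1,\dots,z_{N-1};x)$ on intervals.
>
> **1.** Set $x_N=x$ and solve (5.1) for every $T\subset[N-1]$.
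>
> **2.** Let $T,T'$ be uniform subsets of $[N-1]$ and let $\zeta$ be uniform on $[0,1]$, all independent. Define
> $$r=\mathbb P_{T'}(v_{T'}<v_T)+\zeta\,\mathbb P_{T'}(v_{T'}=v_T),\qquad \omega(r)=12(1-4r)_+^2 .$$
> Reweight $(T,\zeta)$ by $\omega(r)$, draw $(I,b)\sim\mu_T$, and let $Q^0$ be the law of $I^b(x)$.
>
> **3.** Remove from $Q^0$ the mass $\rho$ with the largest lower endpoints. From the rest, remove the mass $\rho$ with the smallest upper endpoints. Break ties lexicographically, and divide by $1-2\rho$ to obtain $Q$.
>
> **4.** Let $\hat J(x,\xi)$ have law $\frac1k\sum_{N=k+1}^{2k}Q(Z_1,\dots,Z_{N-1};x)$.
>
> **5.** Fix a Borel injection $\phi:\mathcal X\to\mathbb R$ and draw $M\sim\mathrm{Poisson}(k)$. Cut $\mathbb R$ at the points $\phi(X_{2k+j})$, $1\le j\le\min(M,3k)$, and give each piece an independent uniform seed. Let $\xi(x)$ be the seed of the piece containing $\phi(x)$.
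>
> **Output:** $\hat J$ and $\hat I(x)=\hat J(x,\xi(x))$.

Step 2 defines a probability law because $r$ is uniform and $\int_0^1\omega=1$. It discards subsamples that produce a large scale $v_T$, and its smooth weights limit the influence of a single observation. Step 3 discards intervals whose endpoints lie unusually far inward.

**Theorem 5.1 (Guarantee for general tuning).** Let $n\ge5$ and $0<\rho\le1/10$, and suppose that $a_1:=(1-9\rho)\alpha-9t\ge0$. For every $\pi$, with probability at least $1-\eta$,

$$
m(\hat J)\le\alpha\qquad\text{and}\qquad w(\hat J)\le(1+5\rho)\,\bar R(a_1).
$$

If the distribution of $X$ has no atoms, the same holds for $\hat I$.

Two observations drive the proof. First, a near-optimal plan has no use for an interval wider than the marginal price of coverage, since collapsing it and recovering the coverage elsewhere is cheaper. This gives a bounded comparator without any tail assumption. Second, each passage between sample and population changes $\psi_j$ into $\psi_{j-1}$ at a small additive cost, so the learner never needs to know the comparator's scale.

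## 6 Conclusion

Finite VC dimension alone suffices to learn PIs with guaranteed coverage and root-$n$ excess width, and Theorems 4.1 and 4.2 determine the rate up to a universal constant. The result is statistical: Algorithm 1 solves exponentially many programs, and its constants are not optimized. As in Chen et al. (2021), coverage is averaged over the features. The learned interval may vary irregularly with $x$ and may collapse to a point at some features. Attaining the same rate efficiently for specific classes remains open.

## Appendix A. Further Discussion of Theorem 4.1

The parameter $\gamma_\beta$ in (1.1) is a quantile of $\Gamma(X,\beta)$, where

$$
\Gamma(x,\beta)=\inf\{p(y_1|x)+p(y_2|x):\mathbb P(y_1\le Y\le y_2\mid X=x)\le1-\beta\}.
$$

The choice $y_1=y_2$ is allowed, and a density has infimum zero over $\mathbb R$. Hence $\Gamma\equiv0$ as printed. Our first example shows that restricting the endpoints to the conditional support does not repair the bound. Take $\alpha,\eta<1/2$ in this appendix.

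**Example A.1 (Outputs in $\mathcal I$ do not suffice).** Let $\mathcal H$ be the constants and let $X$ be uniform on $[0,1]$. Under $\pi_s$, let $Y$ be uniform on $[3,4]$ when $X\le s$, and uniform on $[0,1]$ otherwise. The restricted version of $\Gamma$ equals $2$. Yet under $\pi_\alpha$ we have $R(\alpha)=1$ and $2\le R(a)\le4$ for $0\le a<\alpha$.

For $\alpha<s<1/2$, a constant interval with miscoverage at most $\alpha$ must meet both blocks, so its length is at least $2$. Let $s\downarrow\alpha$ with $n$ fixed. Any rule with outputs in $\mathcal I$ that attains coverage with confidence $1-\eta$ under every $\pi_s$ then has excess width at least $1$ under $\pi_\alpha$, with probability at least $1-\eta$.

If $X$ is replaced by a constant and the law of $Y$ is kept, every ordinary PI is constant. Thus the atomless condition for $\hat I$ cannot be dropped.

**Example A.2 (Mixtures do not suffice).** Let $\mathcal H$ be the affine functions on $[0,\infty)$. Under $\pi_0$, let $(X,Y)=(0,0)$ with probability $1/2$. Otherwise let $X=1$, with $Y$ uniform on $[0,1]$. With $c=1-2\alpha$, the PI $[0,cx]$ gives $R(\alpha)\le c/2$.

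A mixture over $\mathcal I$ has mean width $b_0+b_1x$ at $x$, with $b_0,b_1\ge0$. Coverage forces $b_0+b_1\ge c$, and overall width at most $3c/4$ then forces $b_1\ge c/2$. Under $(1-\epsilon)\pi_0+\epsilon\delta_{(\epsilon^{-2},0)}$, such a mixture has width at least $c/(2\epsilon)$, while $R(0)\le1$. The two sample laws are within $n\epsilon$ in total variation. Hence no rule returning mixtures satisfies Theorem 4.1(a) for large $n$.

**Example A.3 (Capped widths need not form a VC class).** Enumerate the finite subsets $S_j$ of $\mathcal X=\mathbb N$, and let $\mathcal H$ consist of the functions $2j$ and $2j+\mathbf 1_{S_j}$. The subgraphs are nested, so $d=1$. Nevertheless, the widths include the indicator of every finite set.

## Appendix B. Empirical Process Background

For a set class of VC dimension at most $d$, fixed points $z_1,\dots,z_g$ and independent uniform signs $\sigma_i$, chaining gives $\mathbb E\sup_S|\sum_i\sigma_i\mathbf 1\{z_i\in S\}|\le C\sqrt{dg}$ (Devroye and Lugosi, 2001, Sections 3.2 and 4.3). A miss indicator equals $\mathbf 1\{y<L(x)\}+\mathbf 1\{y>U(x)\}$, and each summand ranges over a class of dimension at most $d$. Therefore

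$$
\mathbb E\sup_{I\in\mathcal I}\Big|\sum_{i\le g}\sigma_i\mathbf 1\{y_i\notin I(x_i)\}\Big|\le C_0\sqrt{dg} \tag{B.1}
$$

for a universal $C_0$. We set $C_1=288C_0^2+96$.

We also use standard exponential supermartingale bounds, in the style of Catoni (2012). Put $\varphi(z)=z/(1+z)$.

**Lemma B.1.** Let $A_1,A_2,\dots$ be adapted, bounded and nonnegative, and let $\mathbb E_j$ denote expectation given the past before step $j$. Each of the following holds with probability at least $1-e^{-\ell}$, simultaneously over all initial segments:

$$
\sum_j\varphi(A_j)\le\sum_j\mathbb E_jA_j+\ell, \tag{B.2}
$$

$$
\sum_j\mathbb E_j\varphi(A_j)\le\sum_jA_j+\ell. \tag{B.3}
$$

*Proof.* We have $e^{\varphi(z)}\le1+z$ and $e^{-z}\le1-\varphi(z)$. Hence $\mathbb E_je^{\varphi(A_j)}\le e^{\mathbb E_jA_j}$ and $\mathbb E_je^{-A_j}\le e^{-\mathbb E_j\varphi(A_j)}$. Apply Ville's inequality to the resulting supermartingales. ∎

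If $A_j\le D$, applying the lemma to $\rho A_j$ gives, with the same probability for each inequality,

$$
\sum A_j\le(1+D\rho)\Big(\sum\mathbb E_jA_j+\frac\ell\rho\Big),\qquad
\sum\mathbb E_jA_j\le(1+D\rho)\Big(\sum A_j+\frac\ell\rho\Big). \tag{B.4}
$$

Finally, $\varphi$ is concave and $\varphi\circ\psi_j=\psi_{j-1}$ on $[0,1/j)$. So for a random $u\in[0,u_0]$ with $u_0<1/j$,

$$
\mathbb E\psi_{j-1}(u)\le\varphi\big(\mathbb E\psi_j(u)\big). \tag{B.5}
$$

## Appendix C. Technical Proofs

### C.1 Proofs for Results in Section 4

**Proof of Theorem 4.1.** We apply Theorem 5.1, using $k\ge n/9$. Put $C_2=9+81C_1$.

(a) Here $t\le9C_1\rho\alpha$, so $a_1\ge(1-C_2\rho)\alpha$. For large $C$ we have $C_2\rho\le1/2$ and $\rho\le1/10$. Convexity and monotonicity give

$$
\bar R(a_1)\le\bar R(\alpha)+2C_2\rho\,\bar R(\alpha/2),\qquad \bar R(a_1)\le\bar R(\alpha/2).
$$

Hence $(1+5\rho)\bar R(a_1)\le\bar R(\alpha)+(2C_2+5)\rho\,\bar R(\alpha/2)$.

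(b) Here $t\le9C_1\rho$, so $a_1\ge\alpha-C_2\rho$. For large $C$ we have $a_1\ge5\rho$ and $\rho\le1/10$. Since $\bar R$ is convex and $\bar R(1)=0$,

$$
\bar R(a_1)\le\frac{1-a_1}{1-a_1+5\rho}\,\bar R(a_1-5\rho)\le\frac{\bar R(\alpha-(C_2+5)\rho)}{1+5\rho}.\qquad∎
$$

**Proof of Theorem 4.2.** Put $q=d-1$ and

$$
\delta^2=\frac1{n\alpha}\max\Big\{\frac q{48},\frac{\log(1/\eta)}{12}\Big\},\qquad\text{so that}\qquad \frac{d+\log(1/\eta)}{120\,n\alpha}\le\delta^2\le\frac14 .
$$

Let $X$ be uniform on $[0,1]$. Partition $[0,1]$ into cells $A_1,\dots,A_q$ of length $2\alpha/q$ and a remaining cell $A_0$. Let $\mathcal H$ consist of the cellwise constant functions with oscillation at most one. It lies in a $d$-dimensional vector space, so its dimension is at most $d$.

On $A_0$, let $Y$ be uniform on $[0,\alpha\delta/20]$. For $\theta\in\{\pm1\}^q$, give $Y$ the density $1+\delta\theta_j(1-2y)$ on $[0,1]$ when $X\in A_j$.

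With $s=1/2-\delta/5$, the interval of length $s$ at the heavier end of $[0,1]$ has conditional mass $s+\delta s(1-s)\ge1/2$. Covering the whole support on $A_0$, we obtain

$$
R(\alpha)\le2\alpha s+\frac{\alpha\delta}{20}=\alpha-\frac{7\alpha\delta}{20},\qquad R(\alpha/2)\le R(0)\le3\alpha .
$$

For the output $J$, define

$$
b_j=4\,\mathbb E\Big[\int_{J(X,\xi)\cap[0,1]}(1-2y)\,dy\ \Big|\ X\in A_j\Big]\in[-1,1],\qquad \Lambda=\frac1q\sum_j\theta_jb_j .
$$

If $m(J)\le\alpha$, then

$$
\alpha\le\mathbb P(Y\in J(X,\xi),\,X\notin A_0)\le w(J)+\alpha\delta\Lambda/2 .
$$

If also $\Lambda\le1/2$, then $w(J)-R(\alpha)\ge\alpha\delta/10$. This exceeds the stated bound, because $R(\alpha/2)\le3\alpha$ and $30\sqrt{120}<330$. It remains to find $\theta$ with $\mathbb P_\theta(\Lambda\le1/2)>\eta$.

The Kullback–Leibler divergence between the two densities on a cell is at most their $\chi^2$ divergence, which is at most $8\delta^2/3\le3\delta^2$. Changing one sign therefore changes the sample law by divergence at most $6n\alpha\delta^2/q$. Changing all signs changes it by at most $6n\alpha\delta^2$.

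Suppose that $\delta^2=q/(48n\alpha)$. By Pinsker's inequality, neighboring sample laws are within $1/4$ in total variation. For uniform $\theta$ this gives $\mathbb E\Lambda\le1/4$. Markov's inequality for $1+\Lambda$ then yields $\mathbb P(\Lambda\le1/2)\ge1/6>\eta$.

Otherwise, compare $\theta=(1,\dots,1)$ with its negative. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). With $E=\{\sum_jb_j\le0\}$, it shows that one of the two sign vectors has $\mathbb P_\theta(\Lambda\le0)\ge\sqrt\eta/4>\eta$. ∎

### C.2 Proofs for Results in Section 5

Assume the hypotheses of Theorem 5.1, so that $a\ge a_1\ge0$. We first construct a bounded comparator.

**Lemma C.1 (Truncating the oracle).** Let $\bar R(a_1)<V<\infty$ and $v^*=V/t$. There is a plan $\mu^*$ such that $|I^b(x)|\le v^*/6$ for all $x$ and all $(I,b)$ in its support, and

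$$
\mathbb E[e_{\mu^*}(Z)+c_{\mu^*}(X)]\le a_1+7t,\qquad \mathbb E\,\mathbb E_{\mu^*}\psi_5\big(|I^b(X)|/v^*\big)\le t .
$$

*Proof.* Write $\mathsf M(\mu)=\mathbb E[e_\mu(Z)+c_\mu(X)]$ and $\mathsf W(\mu)=\mathbb E\,\mathbb E_\mu|I^b(X)|$. The function

$$
\Phi(s)=\inf\{\mathsf W(\mu):\mathsf M(\mu)\le s\}
$$

is convex and nonincreasing. Taking $b=\infty$ shows that $\Phi(a_1)\le\bar R(a_1)<V$. Hence $\Phi$ has a finite subgradient $-\lambda\le0$ at $s=a_1+6t$, and

$$
\Phi(s)+6t\lambda\le\Phi(a_1)<V .
$$

For $\epsilon>0$, choose $\mu$ with $\mathsf M(\mu)\le s$ and $\mathsf W(\mu)\le\Phi(s)+\epsilon^2$. Put $B=\lambda+\epsilon$, and obtain $\mu^*$ by replacing each cutoff $b$ with $\min(b,B)$.

Let $\Delta=\mathsf M(\mu^*)-\mathsf M(\mu)$ be the probability of an additional truncation. Each such truncation saves width at least $B$, so

$$
\Phi(s)-\lambda\Delta\le\Phi(s+\Delta)\le\mathsf W(\mu^*)\le\Phi(s)+\epsilon^2-(\lambda+\epsilon)\Delta .
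$$

Thus $\Delta\le\epsilon$. For small $\epsilon$ we get $\mathsf M(\mu^*)\le a_1+7t$ and $\mathsf W(\mu^*)+6tB\le V$. Then $\beta=B/v^*\le1/6$, and

$$
\mathbb E\,\mathbb E_{\mu^*}\psi_5\big(|I^b(X)|/v^*\big)\le\frac{\mathsf W(\mu^*)/v^*}{1-5\beta}\le t\,\frac{1-6\beta}{1-5\beta}\le t.\qquad∎
$$

Given this comparator, define

$$
f^*(x,y)=e_{\mu^*}(x,y)+c_{\mu^*}(x)\le2,\qquad g^*(x)=\mathbb E_{\mu^*}\psi_4\big(|I^b(x)|/v^*\big)\le\tfrac12 .
$$

Call a list $z_1,\dots,z_N$ *good* if

$$
(1+\rho)\sum_{j\le N}f^*(z_j)+\frac3\rho\le aN,\qquad \sum_{j\le N}g^*(x_j)\le\tau N-1 . \tag{C.1}
$$

Write $z_{-i}$ for the list without its $i$th entry.

**Lemma C.2 (Scale control at every query).** Let $z_1,\dots,z_N$ be good. For every $i$ and every $x$, each subset receiving positive weight in the construction of $Q(z_{-i};x)$ has $v_T\le v^*$. Consequently, $Q(z_{-i};x)$ is supported on intervals of length less than $v^*/4$.

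*Proof.* We test $(\mu^*,v^*)$ in (5.1), with $T$ a uniform subset of $[N]\setminus\{i\}$.

By the symmetry between $T$ and its complement, with probability at least $1/2$ the left side of the second constraint is at most

$$
g^*(x)+\tfrac12\sum_{j\ne i}g^*(x_j)\le\tau N/2 .
$$

Put $F=\sum_{j\ne i}f^*(z_j)$. In the first constraint the query contributes at most $1$. The remaining sum has mean $F/2$ and variance

$$
\tfrac14\sum_{j\ne i}\big(e_{\mu^*}(z_j)-c_{\mu^*}(x_j)\big)^2\le F/4 .
$$

By Chebyshev's inequality, with probability at least $3/4$ the total is at most

$$
1+F/2+\sqrt F\le\tfrac12\big((1+\rho)F+3/\rho\big)\le aN/2 .
$$

At least a quarter of the subsets therefore have $v_T\le v^*$. A subset with $v_T>v^*$ has rank at least $1/4$, and hence weight zero. For a subset with $v_T\le v^*$, finiteness of the query's term in the second constraint gives $|I^b(x)|<v^*/4$. ∎

**Lemma C.3 (Leave-one-out bounds).** For a list $z_1,\dots,z_N$, let $Q_i=Q(z_{-i};x_i)$. Then

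$$
\sum_iQ_i\{J:y_i\notin J\}\le\frac{aN+C_1d/\rho}{(1-\rho)(1-2\rho)} . \tag{C.2}
$$

If the list is good, then also

$$
\sum_i\mathbb E_{J\sim Q_i}\psi_3(|J|/v^*)\le\frac{\tau N+96}{1-2\rho}. \tag{C.3}
$$

*Proof.* **A common representation.** Let $T$ be a uniform subset of $[N]$. Put $\sigma_i=1$ if $i\notin T$, and $\sigma_i=-1$ otherwise. Solve (5.1) on all $N$ features with outcomes visible on $T$, draw $(I,b)\sim\mu_T$, and take an independent uniform $\zeta$. When $i\notin T$, this is exactly the program used for $T$ in constructing $Q_i$.

For an independent copy $T'$ with signs $\sigma'_i$, put

$$
\chi=\mathbf 1\{v_{T'}<v_T\}+\zeta\mathbf 1\{v_{T'}=v_T\},\qquad r=\mathbb E_{T'}\chi,\qquad r_i=\mathbb E_{T'}[(1+\sigma_i')\chi].
$$

Then $r$ is uniform, so $\mathbb E\omega(r)=1$. When $i\notin T$, $r_i$ is the rank used in constructing $Q_i$. The untrimmed law $Q_i^0$ therefore satisfies, for $h\ge0$ and with $0\cdot\infty=0$,

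$$
\mathbb E_{Q_i^0}h(J)=\mathbb E\big[(1+\sigma_i)\,\omega(r_i)\,h(I^b(x_i))\big]. \tag{C.4}
$$

The signs $\sigma_i'$ are centered and orthonormal. Bessel's inequality gives $\sum_i(r_i-r)^2\le\mathrm{Var}_{T'}(\chi)\le1/4$. Since $\sqrt\omega$ is $\sqrt{192}$-Lipschitz, the numbers $s_i=|\sqrt{\omega(r_i)}-\sqrt{\omega(r)}|$ satisfy, pointwise,

$$
\sum_is_i^2\le48,\qquad \omega(r_i)\le\frac{\omega(r)}{1-\theta}+\frac{s_i^2}\theta\quad\text{for every }\theta\in(0,1). \tag{C.5}
$$

The second inequality is Cauchy–Schwarz.

**Coverage.** Let $p_i=Q_i^0\{J:y_i\notin J\}$ and $G=\{i:p_i>\rho\}$. The set $G$ is determined by the list and does not depend on $T$. Put $e_i=\mathbf 1\{y_i\notin I(x_i)\}$ and $c_i=\mathbf 1\{|I(x_i)|>b\}$. The miss indicator of $I^b(x_i)$ is at most $\min(1,e_i+c_i)$. By (C.4) and (C.5) with $\theta=\rho$,

$$
(1-\rho)p_i\le\mathbb E[\omega(r)(1+\sigma_i)(e_i+c_i)]+2\,\mathbb Es_i^2/\rho .
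$$

The first constraint of (5.1) holds for every $\mu_T$, including the fallback plan. Therefore

$$
\sum_{i\in G}(1+\sigma_i)(e_i+c_i)\le2\sum_{i\in T}e_i+2\sum_{i\notin T}c_i+2\sum_{i\in G}\sigma_ie_i\le aN+2\sum_{i\in G}\sigma_ie_i .
$$

Using (B.1), $0\le\omega\le12$ and $1-\rho\ge1/2$, we get

$$
(1-\rho)\sum_i(p_i-\rho)_+\le aN+24C_0\sqrt{d|G|}-\frac{\rho|G|}2+\frac{96}\rho\le aN+\frac{C_1d}\rho .
$$

Split $p_i=p_i'+p_i''$ into the masses of intervals lying above and below $y_i$. The two removals in Step 3 leave at most $(p_i'-\rho)_++(p_i''-\rho)_+\le(p_i-\rho)_+$ of this mass. Dividing by $1-2\rho$ proves (C.2).

**Width.** Put $u_i=|I^b(x_i)|/v^*$. By Lemma C.2, only subsets with $i\notin T$ and $v_T\le v^*$ contribute to (C.4). For these, $u_i<1/4$, so $\psi_3(u_i)<1$. Apply (C.5) with $\theta=\psi_3(u_i)$, and note that $\theta/(1-\theta)=\psi_4(u_i)$. This gives

$$
\omega(r_i)\psi_3(u_i)\le\omega(r)\psi_4(u_i)+s_i^2,
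$$

which also holds when $u_i=0$. Summing and using the second constraint of (5.1),

$$
\sum_i\mathbb E_{Q_i^0}\psi_3(|J|/v^*)\le2\,\mathbb E\Big[\mathbf 1\{v_T\le v^*\}\,\omega(r)\sum_{i\notin T}\psi_4(u_i)\Big]+96\le\tau N+96 .
$$

Since $Q_i\le Q_i^0/(1-2\rho)$ as measures, (C.3) follows. ∎

The next lemma handles Step 5. Its proof is the classical $L^2$ estimate for Feynman–Kac evolutions (see Wu, 2000).

**Lemma C.4 (Fixing the seeds).** Suppose that $X$ has no atoms. Construct $\xi(\cdot)$ as in Step 5 from $M\sim\mathrm{Poisson}(k)$ fresh features, without the cap $3k$. For any fixed measurable $f(z,\xi)\in[0,1/2]$, with probability at least $1-e^{-\ell}$,

$$
\mathbb E_Zf(Z,\xi(X))\le\mathbb E_{Z,\xi}\,\psi_1(f(Z,\xi))+\ell/k .
$$

*Proof.* The distribution function $F$ of $\phi(X)$ is continuous, so $S=F(\phi(X))$ is uniform. The transformed cuts form a Poisson process of rate $k$ on $[0,1]$. Almost surely $\xi(X)=\xi_S$, where the process $(\xi_s)$ starts from a uniform value and redraws it at each Poisson point. With $f_s(\xi)=\mathbb E[f(Z,\xi)\mid S=s]$, the left side of the claim equals $\int_0^1f_s(\xi_s)\,ds$.

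Let $\langle\cdot\rangle$ denote integration over $\xi\in[0,1]$, and set

$$
h_s(\xi)=\mathbb E\Big[\exp\Big(k\int_0^sf_r(\xi_r)\,dr\Big)\ \Big|\ \xi_s=\xi\Big].
$$

Conditioning on the last Poisson point before $s$ gives

$$
h_s(\xi)=e^{-k\int_0^s(1-f_r(\xi))dr}+\int_0^sk\langle h_q\rangle\,e^{-k\int_q^s(1-f_r(\xi))dr}\,dq .
$$

Thus $h_0=1$, $h$ is bounded and Lipschitz in $s$, and $\partial_sh_s=k(\langle h_s\rangle-(1-f_s)h_s)$ almost everywhere. By Cauchy–Schwarz,

$$
\langle h_s\rangle^2\le\langle(1-f_s)h_s^2\rangle\,\big(1+\langle\psi_1(f_s)\rangle\big).
$$

Hence

$$
\frac d{ds}\langle h_s^2\rangle=2k\big(\langle h_s\rangle^2-\langle(1-f_s)h_s^2\rangle\big)\le2k\,\langle\psi_1(f_s)\rangle\,\langle h_s^2\rangle .
$$

Gronwall's inequality and the convexity of $\psi_1$ give

$$
\mathbb E\,e^{k\int_0^1f_s(\xi_s)ds}=\langle h_1\rangle\le\langle h_1^2\rangle^{1/2}\le\exp\big(k\,\mathbb E_{Z,\xi}\psi_1(f(Z,\xi))\big).
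$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 5.1.** For $k<N\le2k$, write $\hat Q_N(x)=Q(Z_1,\dots,Z_{N-1};x)$. We use two filtrations.

The forward filtration reveals $Z_1,Z_2,\dots$ in order. Given its past, the expected loss of $\hat Q_N$ at $Z_N$ is its population loss.

The backward filtration consists of the $\sigma$-fields $\mathcal G_N$, for $N=2k,\dots,k$, generated by the multiset $\{Z_1,\dots,Z_N\}$ and by $Z_{N+1},\dots,Z_{2k}$. Since $Q$ is symmetric in its labeled arguments, the loss of $\hat Q_N$ at $Z_N$ is $\mathcal G_{N-1}$-measurable. By exchangeability, its expectation given $\mathcal G_N$ is the average leave-one-out loss on $Z_1,\dots,Z_N$.

Below we exclude at most nine events, each of probability at most $e^{-\ell}=\eta/9$.

*Step 1: coverage (two events).* Let $A_N=\hat Q_N(X_N)\{J:Y_N\notin J\}\in[0,1]$. Apply the first inequality of (B.4) backward, bounding the conditional means by (C.2). Then apply the second inequality forward. This gives

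$$
m(\hat J)\le(1+\rho)^2\left(\frac{a+C_1d/(\rho k)}{(1-\rho)(1-2\rho)}+\frac{2\ell}{\rho k}\right)\le\frac{a+(C_1d+2\ell)/(\rho k)}{1-5\rho}.
$$

Since $C_1d+3\ell\le C_1K=\rho tk$, it follows that

$$
\frac{m(\hat J)}{1-\rho}+\frac\ell{\rho k}\le\frac{a+t}{1-6\rho}=\alpha . \tag{C.6}
$$

If $\bar R(a_1)=\infty$, the width claim is trivial and Steps 2–3 are omitted. Otherwise fix a finite $V>\bar R(a_1)$ and take $\mu^*,v^*$ from Lemma C.1.

*Step 2: the prefixes are good (two events).* Apply (B.2) to $\mathbb E_{\mu^*}\psi_5(|I^b(X_j)|/v^*)$, and use (B.5). For all $k<N\le2k$,

$$
\sum_{j\le N}g^*(X_j)\le tN+\ell\le\tau N-1 .
$$

Next apply the first inequality of (B.4) to $f^*(Z_j)\le2$. We have $(1+\rho)(1+2\rho)\le(1-3\rho)^{-1}\le2$ and $a_1+7t\le(1-3\rho)(a-t)$. Hence, for the same $N$,

$$
(1+\rho)\sum_{j\le N}f^*(Z_j)+\frac3\rho\le(a-t)N+\frac{2\ell+3}\rho\le aN .
$$

So all these prefixes are good. By Lemma C.2, the law of $\hat J(x,\xi)$ is supported on intervals of length less than $v^*/4$, for every $x$.

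*Step 3: width (two events).* Put $u(J)=\min(|J|/v^*,1/4)$, and define the bounded variables

$$
D_N=\mathbf 1\{Z_1,\dots,Z_N\text{ is good}\}\;\mathbb E_{J\sim\hat Q_N(X_N)}\psi_3(u(J)),\qquad D_N'=\mathbb E_{J\sim\hat Q_N(X_N)}\psi_2(u(J)).
$$

The indicator is $\mathcal G_N$-measurable. Applying (B.2) backward with (C.3) gives

$$
\sum_N\varphi(D_N)\le\frac{\tau k+96}{1-2\rho}+\ell .
$$

On the event of Step 2, (B.5) gives $D_N'\le\varphi(D_N)$. Applying (B.3) forward to $D_N'$, and using (B.5) once more, gives

$$
k\,\mathbb E_{X,\xi}\,\psi_1\big(u(\hat J(X,\xi))\big)\le\sum_ND_N'+\ell .
$$

Since $96+3\ell\le\rho tk$ and $\rho\le1/10$, these bounds combine to

$$
\mathbb E_{X,\xi}\,\psi_1\big(u(\hat J(X,\xi))\big)+\frac\ell k\le\frac{\tau+\rho t}{1-2\rho}=\frac{1+2\rho}{1-2\rho}\,t\le(1+5\rho)t . \tag{C.7}
$$

By Step 2 the cap in $u$ is inactive. Since $u\le\psi_1(u)$ and $v^*t=V$, we obtain $w(\hat J)\le(1+5\rho)V$.

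*Step 4: the ordinary PI (three events).* Suppose that $X$ has no atoms. Since $t\le1$, we have $k\ge\ell$, and Chernoff's bound gives $\mathbb P(M>3k)\le e^{-k}\le e^{-\ell}$. Outside this event, Step 5 of the algorithm agrees with the construction in Lemma C.4.

Condition on $Z_1,\dots,Z_{2k}$ and apply that lemma to $f=\rho\mathbf 1\{y\notin\hat J(x,\xi)\}$ and to $f=u(\hat J(x,\xi))$. The first application and (C.6) give $m(\hat I)\le\alpha$. The second and (C.7) give $w(\hat I)\le(1+5\rho)V$.

The algorithm does not depend on $V$. Letting $V\downarrow\bar R(a_1)$ along a sequence, and using continuity of probability along decreasing events, proves the theorem.

If (5.1) is solved only to accuracy $\varepsilon$, the conclusions of Lemmas C.2 and C.3 hold with $v^*+\varepsilon$ in place of $v^*$, with goodness defined as before. The width bound then increases by $(1+5\rho)t\varepsilon\le\varepsilon$. ∎
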